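# On the Exact Tradeoff of Joint Communication and QCD with the Alarm at the Receiver: The Monostatic MIMO Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**—A monostatic transmitter learns of a change from its echo, but the terminal that must react is often the communication receiver. We ask how quickly that receiver can raise an alarm when it observes only a noisy link that is already carrying data. We consider MIMO Gaussian channels with finitely many post-change states, distinct echo matrices, and both a block and a short-term power constraint. The change may affect the data link as well as the echo. For this model we determine the region of data rates and worst-case detection delays, to first order as the false alarm rate vanishes. The characterization is single-letter, and its converse covers all echo-adaptive encoders and all detectors. One signal can probe the scene and warn the receiver at once, so the sensing and signaling delays do not add. Unlike in detection at the transmitter, uncertainty about the post-change state can cost a constant factor in delay.

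**Index Terms**—Integrated sensing and communication, quickest change detection, echo feedback, MIMO Gaussian channels, converse.

## I. Introduction

Integrated sensing and communication (ISAC) uses one waveform to carry data and to probe the environment. Its limits have been characterized for several measures of sensing accuracy when the sensing terminal knows the transmitted signal [6], [7]. When that terminal does not know the message, the general results are bounds and multi-letter expressions [7], [8].

In safety applications the relevant measure is reaction time, which is the subject of quickest change detection (QCD) [3], [4]. Seo and Lim [2] introduced the tradeoff between data rate and detection delay for open-loop codes. Lim and Seo [1] extended it to the monostatic model, in which the encoder adapts to its echo, building on QCD with controlled sensing [5]. Both papers give inner bounds, with converses for particular classes of codes.

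In both papers the detector knows the transmitted signal. In [1] it is located at the transmitter, and the receiver obtains the state estimates after the block has ended. Yet when a base station senses an obstacle in front of a vehicle, the vehicle has to brake. The delay that matters then ends when the *receiver* raises the alarm.

We study this end-to-end delay. The receiver sees neither the echo nor the message, so a false alarm has two possible causes: a misleading echo may make the transmitter send a warning, or data and noise may resemble a warning. The transmitter cannot tell what the receiver has seen. It must also use the same antennas to gather evidence and to convey it.

Our contributions are as follows.

1. **Exact tradeoff region.** Thm. 1 gives the first-order rate-delay region for MIMO Gaussian channels under block and short-term power constraints. It assumes finitely many states with distinct echo matrices, and the delay is the worst case over those states. The single-antenna case with a state-independent data link has a closed form (Cor. 1).

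2. **An optimal strategy.** The transmitter starts warning on weak evidence and continues while the echo of the warning confirms the change. The data are shaped so that they rarely resemble a warning.

3. **A converse for all codes.** From any code and detector we extract deterministic warning signals, one per state, that obey all the constraints of Thm. 1 together. No structure is imposed on the codebook.

Several ingredients have precedents. Subblocks and pilots come from [1], [2]. Using a costly experiment only under suspicion is the idea of data-efficient QCD [14], [15]. That a blockwise relay can attain the smaller of two exponents was shown for teaching and learning in [13]. Distinguishing a special signal from a codebook is studied in [9], [11], and is applied to fixed-length distributed testing in [12]. Moving the data away from the special signal is the red alert construction of [10].

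The converse uses a divergence bound (Lem. 4) of the information-constrained transport type. The inequality of [16] involves the differential entropy of the input, which is $-\infty$ for a codebook, so we work with mutual information instead. Our proof combines a Brownian coupling in the spirit of [23] with the single-crossing argument of [18]. Related comparisons between estimation error and entropic transport appear in [17].

*Notation:* Logarithms are natural. A sequence of vectors is written as a bold matrix with one column per time instant, and $[\mathbf v]_\ell$ is its $\ell$-th row. Norms and inner products of matrices are Frobenius. We write $\Phi_{\mathbf b}$ for the law of $\mathbf b+\mathbf Z$, where $\mathbf Z$ has independent standard normal entries.

## II. Problem Statement

### A. Channel model

Let $\mathcal S$ be a finite set of post-change states and let $\mathcal S_0=\mathcal S\cup\{0\}$. The state is $s_i=0$ for $i<\nu$ and $s_i=s$ for $i\ge\nu$, where $\nu$ and $s\in\mathcal S$ are unknown. For input $X_i\in\mathbb R^d$, the echo and the receiver's observation are

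$$Y_i=H_{s_i}X_i+Z_i,\qquad \tilde Y_i=\tilde H_{s_i}X_i+\tilde Z_i. \tag{1}$$

All noise entries are independent and standard normal. The resulting law is $\mathbb P_\nu^{(s)}$, and $\mathbb P_\infty$ is the law without a change. We use the distinguishability assumption of [1].

**Assumption 1.** The matrices $H_s$, $s\in\mathcal S_0$, are pairwise distinct.

### B. Code definition

A code of rate $R$ and length $n$ consists of

- a message $M$, uniform on $[1:\lceil e^{nR}\rceil]$;
- an encoder $X_i=x_i(M,Y^{i-1})$;
- a decoder $\hat M(\tilde Y^n)$;
- alarm functions $\phi_i(\tilde Y^i)\in\{0,1\}$, where $\phi_i=1$ means that the receiver raises an alarm at time $i$.

Fix $0<P\le\bar P<\infty$. For every message, every echo sequence and every interval $\mathcal I\subseteq[1:n]$, we require

$$\sum_{i=1}^n\|X_i\|^2\le nP,\qquad \sum_{i\in\mathcal I}\|X_i\|^2\le \bar P|\mathcal I|+B. \tag{2}$$

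The first condition is the block constraint of [1]. The second is a short-term constraint of the form used in [21], with an energy reserve $B$. Remark 2 explains why it is needed.

### C. Performance metrics

The error probability $P_e^{(n)}$ is the largest value of $\mathbb P_\nu^{(s)}(\hat M\ne M)$ over $s\in\mathcal S$ and $\nu\in[1:n]\cup\{\infty\}$. The false alarm rate is

$$\mathsf{FAR}=\frac1n\sum_{i=1}^n\mathbb P_\infty(\phi_i=1). \tag{3}$$

Let $N_\nu$ be the first alarm time at or after $\nu$, with $N_\nu=n+1$ if there is none. The worst-case delay is Lorden's criterion [3] for the receiver's observations:

$$\mathsf{WADD}=\max_{s\in\mathcal S}\ \max_{\nu\le n}\ \operatorname{ess\,sup}\ \mathbb E_\nu^{(s)}\big[N_\nu-\nu+1\,\big|\,\tilde Y^{\nu-1}\big]. \tag{4}$$

The message is unknown to the detector, and it is treated as random in (3) and (4).

A pair $(R,\Delta)\in\mathbb R_+^2$ is *achievable* if, for each $\alpha\in(0,1)$, there is a sequence of rate-$R$ codes with $n\to\infty$ and reserve $B_\alpha$ such that $P_e^{(n)}\to0$, $\limsup_n\mathsf{FAR}\le\alpha$, and

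$$\liminf_{\alpha\to0}\frac{|\log\alpha|}{\limsup_n\mathsf{WADD}}\ge\Delta,\qquad B_\alpha=o(|\log\alpha|).$$

The region $\mathscr R$ is the closure of the set of achievable pairs. We call $\Delta$ the detection speed and write $\Delta(R)$ for its largest value at rate $R$.

**Remark 1.** In [1], [2] there is a single alarm, and $\nu$ is fixed before $n\to\infty$. We keep the detector running and let $\nu$ lie anywhere in the block. Otherwise a code could sense during a vanishing initial fraction of the block and only communicate afterwards.

### D. Supplementary definitions

Let $G_s=H_s-H_0$, and let $C_s$ be the capacity of the channel $\tilde H_s$ at power $P$. By orthogonal changes of coordinates, assume that $\tilde H_0$ is rectangular diagonal, with nonzero entries $\sqrt{g_1},\dots,\sqrt{g_\rho}$ in the first $\rho$ positions. For $k\ge0$, define

$$c(k)=\frac{1+\sqrt{1+4k}}2,\qquad \psi(k)=c(k)-1-\frac12\log c(k).$$

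With $c=c(k)$, direct calculation gives

$$k=c(c-1),\qquad \psi(k)=\frac12\Big(\frac kc+c-1-\log c\Big),\qquad \psi'(k)=\frac1{2c}. \tag{5}$$

In particular, $0\le\psi(k)\le k/2$.

A *design* consists of jointly distributed square-integrable random vectors $U$ and $(A_s)_{s\in\mathcal S}$ in $\mathbb R^d$, together with numbers $k_1,\dots,k_\rho\ge0$. Here $A_s$ describes the warning for state $s$, $U$ is a known offset added to the pre-change data, and $k_\ell$ is the received data power in mode $\ell$. For $s,t\in\mathcal S$, set

$$E_s=\frac12\mathbb E\|\tilde H_sA_s-\tilde H_0U\|^2+\sum_{\ell=1}^\rho\Big(\frac{k_\ell}2-\psi(k_\ell)\Big), \tag{6}$$

$$F_{s,t}=\frac12\mathbb E\|G_tA_t\|^2+\frac12\mathbb E\|\tilde H_sA_s-\tilde H_0A_t\|^2. \tag{7}$$

These depend on the random vectors only through their joint second-moment matrix.

## III. Main Results

**Theorem 1.** *Under Assumption 1, $\mathscr R$ is the set of $(R,\Delta)\in\mathbb R_+^2$ such that $R\le\min_{s\in\mathcal S}C_s$ and some design satisfies*

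$$\mathbb E\|U\|^2+\sum_{\ell=1}^\rho\frac{k_\ell}{g_\ell}\le P,\qquad \max_{s\in\mathcal S}\mathbb E\|A_s\|^2\le\bar P, \tag{8}$$

$$R\le\frac12\sum_{\ell=1}^\rho\log(1+k_\ell), \tag{9}$$

$$\Delta\le\min_{s,t\in\mathcal S}\min\{E_s,F_{s,t}\}. \tag{10}$$

Achievability is proved in Sec. IV and the converse in App. A.

Each term in (10) is the exponent, per symbol, of one way to produce a false alarm. In $E_s$, the transmitter sends data and the receiver sees the warning for $s$. In $F_{s,t}$, the echo imitates state $t$, the transmitter sends the warning for $t$, and the receiver sees the warning for $s$. The terms with $s\ne t$ cannot be dropped (Sec. V-C).

**Corollary 1.** *Suppose that all channels are scalar, Assumption 1 holds, and $\tilde H_s=\sqrt g>0$ for all $s\in\mathcal S_0$. Let $g_{\mathrm e}=\min_{s\in\mathcal S}G_s^2$. For $0\le R\le\frac12\log(1+gP)$ and $k=e^{2R}-1$,*

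$$\Delta(R)=\min\left\{\frac{g_{\mathrm e}\bar P}2,\ \ \frac{g(P+\bar P)}2+\sqrt{g\bar P(gP-k)}-\psi(k)\right\}. \tag{11}$$

*Proof:* We have $F_{t,t}\le G_t^2\bar P/2$. By (8),

$$E_s\le\tfrac12\big(\sqrt{g\bar P}+\sqrt{gP-k_1}\big)^2+\tfrac{k_1}2-\psi(k_1).$$

This is the second term of (11) evaluated at $k_1$. It decreases in $k_1$, and (9) requires $k_1\ge k$. The design $k_1=k$, $A_s=\sqrt{\bar P}$, $U=-\sqrt{P-k/g}$ attains (11). ∎

The first term of (11) is the speed at which the echo supplies evidence. The second is the speed at which the data link can convey it. The optimal delay is therefore the larger of the two corresponding delays, rather than their sum. The second term has the form of the red alert exponent of [10], with $\psi(e^{2R}-1)$ in place of $R$.

**Remark 2.** Take $U=0$, water-filling powers $k_\ell$, and $\mathbb E[A_sA_s^T]=(\bar P/d)I$. For every $R\le\min_{s\in\mathcal S_0}C_s$, Thm. 1 gives

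$$\Delta(R)\ge\frac{\bar P}{2d}\min_{s\in\mathcal S}\min\{\|G_s\|^2,\|\tilde H_s\|^2\}.$$

Thus, if no $\tilde H_s$ vanishes, the block constraint alone permits arbitrarily high speed at capacity.

## IV. Achievability

Fix a pair and a design as in Thm. 1. Since $\mathscr R$ is closed, we may shrink $U$, $(k_\ell)$, $R$ and $\Delta$ slightly. Let $K_0=\operatorname{diag}(k_1/g_1,\dots,k_\rho/g_\rho,0,\dots,0)$. We may then assume that there are $P'<P$ and covariance matrices $K_s$, $s\in\mathcal S$, with

$$\mathbb E\|U\|^2+\operatorname{tr}K_0<P',\qquad \operatorname{tr}K_s<P',$$

$$I_{\min}:=\min_{s\in\mathcal S_0}\tfrac12\log\det(I+\tilde H_sK_s\tilde H_s^T)>R.$$

If $R=0$, there is one message, and the rate conditions and Sec. IV-B are not needed. If $\Delta=0$, the receiver never raises an alarm, $\delta$ below is arbitrary, and Sec. IV-C is not needed.

Put $\kappa=2+\frac12\sum_\ell c(k_\ell)$. The parameters are chosen in the order of Tab. I.

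**TABLE I.** Order in which the parameters are chosen.

| Parameter | Requirement |
|---|---|
| $\delta>0$ | $\kappa\delta<\Delta$ |
| $r\ge2$ and $R'$ | $R<R'<\frac r{r+1}I_{\min}$ |
| $\epsilon\in(0,1/4)$ | sufficiently small, with $5\epsilon\bar P\le P-P'$ |
| $L$ | sufficiently large |
| $w$ | determined by $\alpha$ in (16) |
| $J\to\infty$ | $n=J(r+1)L$ and $T=\lceil\sqrt J\rceil$ |

### A. Proposed joint communication and alarm strategy

The block has $J$ frames. Each frame has one pilot subblock followed by $r$ payload subblocks, all of length $L$.

**Fixed signals.** Choose $\mathbf u,\mathbf a_s\in\mathbb R^{d\times L}$ whose joint empirical second moments equal those of $(U,(A_s))$. This is possible for $L\ge(|\mathcal S|+1)d$, by factoring the second-moment matrix. Choose a pilot $\mathbf p$ with $\mathbf p\mathbf p^T=(LP'/d)I$.

**Codebook generation.** For each message $m$, payload subblock $i$ and label $s\in\mathcal S_0$, independently draw $\boldsymbol\xi$ with i.i.d. $\mathcal N(0,K_s)$ columns. The codeword *piece* $\mathbf X_i^s(m)$ is $\mathbf u+\boldsymbol\xi$ if $s=0$, and $\boldsymbol\xi$ otherwise.

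A piece $\mathbf x$ is *admissible* if $\|\mathbf x\|^2\le LP'$ and, when its label is $0$,

$$\|[\tilde H_0\boldsymbol\xi]_\ell\|^2\le L(k_\ell+\delta)\quad\text{for all }\ell\le\rho, \tag{12}$$

$$\|\tilde H_s\mathbf a_s-\tilde H_0\mathbf x\|^2\ge\|\tilde H_s\mathbf a_s-\tilde H_0\mathbf u\|^2+L\sum_\ell k_\ell-2\delta L\quad\text{for all }s\in\mathcal S. \tag{13}$$

Whenever an inadmissible piece is due, the encoder sends a fixed admissible piece of the same label instead.

**State estimation at transmitter.** From the pilot echo $\mathbf Y$ of frame $j$, the transmitter computes $\hat s_j=\arg\min_{s\in\mathcal S_0}\|\mathbf Y-H_s\mathbf p\|$. Set $\hat s_j=0$ for $j\le0$. Frame $j$ is *armed* if at most $4\epsilon T$ of $\hat s_{j-T},\dots,\hat s_{j-1}$ are nonzero. It is a *warning frame* if it is armed and $\hat s_j\neq0$.

**Encoding at transmitter.** In a frame that is not a warning frame, the encoder sends the pieces with label $\hat s_j$. In a warning frame with $\hat s_j=t$, it sends $\mathbf a_t$ and applies to the resulting echo $\mathbf Y$ the test

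$$\langle G_t\mathbf a_t,\mathbf Y-H_0\mathbf a_t\rangle\ge\|G_t\mathbf a_t\|^2-\delta L. \tag{14}$$

It repeats this in successive payload subblocks while the test is passed. After the first failure, it sends the pieces with label $0$ for the rest of the frame.

Any $T$ consecutive frames contain at most $4\epsilon T+1$ warning frames, because the last such frame is armed. For large $J$ there are therefore at most $5\epsilon J$ warning frames, whatever the echo. The total energy is at most $n(P'+5\epsilon\bar P)\le nP$. Every subblock has energy at most $L\bar P$, so (2) holds with $B=2L\bar P$.

**Message decoding at receiver.** Let $\imath_s(\mathbf x;\tilde{\mathbf y})$ be the information density of a random piece with label $s$ over the channel $\tilde H_s$. The decoder returns the unique $m$ for which

$$\sum_{i=1}^{rJ}\max\Big\{0,\ \max_{s\in\mathcal S_0}\imath_s\big(\mathbf X_i^s(m);\tilde{\mathbf Y}_i\big)\Big\}\ge nR'. \tag{15}$$

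**Quickest change detection at receiver.** For $s\in\mathcal S$, let $\mathcal D_s$ be the set of subblock outputs $\tilde{\mathbf y}$ for which $\mathbf z=\tilde{\mathbf y}-\tilde H_s\mathbf a_s$ satisfies

$$\|[\mathbf z]_\ell\|^2\le(1+\delta)L\quad\text{for all }\ell\le\rho,$$

$$\langle\mathbf z,\tilde H_0\mathbf v-\tilde H_s\mathbf a_s\rangle\le\delta L\quad\text{for all }\mathbf v\in\{\mathbf u\}\cup\{\mathbf a_t:t\in\mathcal S\}.$$

A frame is *flagged* if all its $r$ payload outputs lie in $\mathcal D_s$ for some common $s$. Set

$$\beta=|\mathcal S|(r+1)e^{-(r-1)L(\Delta-\kappa\delta)},\qquad w=\left\lceil\frac{|\log\alpha|}{(1-2\epsilon)\log(1/\beta)-\log2}\right\rceil. \tag{16}$$

The denominator is positive for large $L$. The receiver raises alarms by two rules.

1. *Main rule.* At the end of frame $j\ge w$, it raises an alarm if at least $(1-2\epsilon)w$ of the last $w$ frames are flagged.

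2. *Safeguard.* Let $j_i$ be the frame containing time $i$. Let $\mathcal B_i$ be the event that more than $2\epsilon T$ of $\hat s_{j_i-T},\dots,\hat s_{j_i-1}$ are nonzero. The receiver raises an alarm at time $i$ if $\mathbb P_\infty(\mathcal B_i\mid\tilde Y^{i-1})>1/n$.

The safeguard covers the rare histories in (4) after which the transmitter may be unable to warn.

Call a frame lying wholly in state $s\in\mathcal S$ *favorable* if its noise gives $\hat s_j=s$ and, were $\mathbf a_s$ sent in every payload subblock, would make all tests (14) pass and all outputs lie in $\mathcal D_s$. This event depends only on the noise in that frame. An armed, favorable frame is flagged.

By Assumption 1 and Chebyshev's inequality, we may take $L$ so large that each of the following has probability at most $\epsilon$:

- a given piece is inadmissible;
- the estimate in a frame of constant state is wrong;
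- a post-change frame is not favorable.

### B. Communication probability of error analysis

Fix $(\nu,s)$, assume $M=1$, and average over the codebook.

The pieces of a message $m\neq1$ are independent of each other and of $\tilde Y^n$. Given $\tilde Y^n$, the exponential of each summand in (15) has mean at most $|\mathcal S|+2$. Hence some wrong message satisfies (15) with probability at most

$$e^{nR}(|\mathcal S|+2)^{n/L}e^{-nR'},$$

which decays exponentially once $L$ is large.

For the true message, let $\sigma_i$ be the state at the start of payload subblock $i$, and define

$$W_i=\imath_{\sigma_i}\big(\mathbf X_i^{\sigma_i}(1);\ \tilde H_{\sigma_i}\mathbf X_i^{\sigma_i}(1)+\tilde{\mathbf Z}_i\big).$$

The $W_i$ are independent, with finitely many possible laws and finite moments of all orders. They satisfy $\mathbb EW_i\ge LI_{\min}$ and $\mathbb EW_i^2\le\kappa'L^2$, where $\kappa'$ does not depend on $L$ or $\epsilon$.

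Call $i$ exceptional if $\mathbf X_i^{\sigma_i}(1)$ is inadmissible, or if its frame contains $\nu$, has a wrong estimate, or is a warning frame. For any other $i$, the summand in (15) is at least $W_i$. By the fourth-moment bound for independent sums, the following hold with probability $1-O(n^{-2})$, uniformly in $(\nu,s)$:

- at most $10\epsilon rJ$ subblocks are exceptional;
- $\sum_iW_i\ge rJL(I_{\min}-\epsilon)$;
- $\sum_iW_i^2\le2\kappa'L^2rJ$.

All summands in (15) are nonnegative. Applying the Cauchy–Schwarz inequality to the exceptional $W_i$, we find that their total is at least

$$rJL\big(I_{\min}-\epsilon-\sqrt{20\kappa'\epsilon}\big),$$

which exceeds $nR'$ for small $\epsilon$.

The expected error probabilities, summed over all $(\nu,s)$, are thus $O(1/n)$. Some sequence of codebooks therefore has $P_e^{(n)}\to0$. We fix it from now on.

### C. QCD analysis

Let $\theta=e^{-L(\Delta-\kappa\delta)}$.

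**Lemma 1.** *In state $0$, the following hold for all $s,t\in\mathcal S$.*

*(a) If an admissible piece with label $0$ is sent, the output lies in $\mathcal D_s$ with probability at most $\theta$.*

*(b) If $\mathbf a_t$ is sent, the probability that (14) holds and the output lies in $\mathcal D_s$ is at most $\theta$.*

*Proof:* (a) Write $\mathbf x=\mathbf u+\boldsymbol\xi$, $\mathbf b=\tilde H_s\mathbf a_s$ and $\mathbf v=\tilde H_0\boldsymbol\xi$. Changing measure to $\Phi_{\mathbf b}$ and using the definition of $\mathcal D_s$,

$$\begin{aligned}\Phi_{\tilde H_0\mathbf x}(\mathcal D_s)&=\mathbb E\Big[e^{\langle\mathbf Z,\tilde H_0\mathbf x-\mathbf b\rangle-\frac12\|\tilde H_0\mathbf x-\mathbf b\|^2}\,\mathbf 1\{\mathbf b+\mathbf Z\in\mathcal D_s\}\Big]\\&\le e^{\delta L-\frac12\|\tilde H_0\mathbf x-\mathbf b\|^2}\prod_{\ell\le\rho}\mathbb E\Big[e^{\langle[\mathbf Z]_\ell,[\mathbf v]_\ell\rangle}\,\mathbf 1\{\|[\mathbf Z]_\ell\|^2\le(1+\delta)L\}\Big].\end{aligned}$$

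With $c=c(k_\ell)$, bound the last indicator by $\exp\{\frac{c-1}2((1+\delta)L-\|[\mathbf Z]_\ell\|^2)\}$. Gaussian integration, (12) and (5) bound the $\ell$-th factor by

$$\exp\Big\{\frac{\|[\mathbf v]_\ell\|^2}{2c}+\frac L2\big((c-1)(1+\delta)-\log c\big)\Big\}\le e^{L\psi(k_\ell)+c\delta L/2}.$$

Together with (13), this gives $\Phi_{\tilde H_0\mathbf x}(\mathcal D_s)\le e^{-L(E_s-\kappa\delta)}\le\theta$.

(b) For any fixed $\mathbf v$, the Chernoff bound gives

$$\mathbb P\big(\langle\mathbf v,\mathbf Z\rangle\ge\|\mathbf v\|^2-\delta L\big)\le e^{\delta L-\|\mathbf v\|^2/2}.$$

Apply it to the echo noise with $\mathbf v=G_t\mathbf a_t$, and to the receiver noise with $\mathbf v=\tilde H_s\mathbf a_s-\tilde H_0\mathbf a_t$. The two noises are independent, so the probability is at most $e^{-L(F_{s,t}-2\delta)}\le\theta$. ∎

**Lemma 2.** *The strategy satisfies $\limsup_n\mathsf{FAR}\le\alpha$.*

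*Proof:* Work under $\mathbb P_\infty$. Consider an armed frame, and condition on the message, the earlier frames and the current estimate $\hat s_j$. Fix $s$.

If $\hat s_j=0$, all payload outputs lie in $\mathcal D_s$ with probability at most $\theta^r$.

If $\hat s_j=t\ne0$, split this event according to the number $i\in[0:r]$ of tests passed. Lem. 1(b) applies to subblocks $1,\dots,i$, and Lem. 1(a) applies to subblocks $i+2,\dots,r$. Each value of $i$ therefore contributes at most $\theta^{r-1}$.

Summing over $s$ and $i$, a frame is armed and flagged with probability at most $\beta$, given any past.

The estimates are independent, and each is nonzero with probability at most $\epsilon$. By Hoeffding's inequality, both $\mathbb P_\infty(\mathcal B_i)$ and the probability that a given frame is unarmed are at most $e^{-2\epsilon^2T}$.

At a given time, the main rule thus fires with probability at most

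$$2^w\beta^{(1-2\epsilon)w}+we^{-2\epsilon^2T}\le\alpha+we^{-2\epsilon^2T}.$$

By Markov's inequality, the safeguard fires with probability at most $ne^{-2\epsilon^2T}$. The terms containing $T$ vanish as $n\to\infty$. ∎

**Lemma 3.** *With $\eta=e^{-2\epsilon^2w}$,*

$$\limsup_n\mathsf{WADD}\le2+(r+1)L\Big(1+\frac w{1-\eta}\Big).$$

*Proof:* Fix $(\nu,s)$. The past before $\nu$ has the same law under $\mathbb P_\nu^{(s)}$ and $\mathbb P_\infty$, and it determines $\mathcal B_\nu$. If the safeguard fires at $\nu$, the delay is $1$. Otherwise $\mathcal B_\nu$ has conditional probability at most $1/n$. Since the delay never exceeds $n+1$, this event contributes at most $2$.

Now condition on the message and on any full past outside $\mathcal B_\nu$. The $\lfloor2\epsilon T\rfloor$ frames after $j_\nu$ are then armed, whatever their estimates. Divide them into groups of $w$ frames. Independently across groups, at least $(1-2\epsilon)w$ frames of a group are favorable with probability at least $1-\eta$. Such a group triggers an alarm. The expected delay is therefore at most

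$$(r+1)L\Big(1+\frac w{1-\eta}\Big)+(n+1)\,\eta^{\lfloor2\epsilon T/w\rfloor}.$$

Reaching the end of the block only shortens the delay. The last term vanishes as $n\to\infty$. ∎

As $\alpha\to0$, we have $w\to\infty$ and $\eta\to0$, while $B$ stays fixed. By (16), the strategy achieves the speed

$$\frac{(1-2\epsilon)\log(1/\beta)-\log2}{(r+1)L}\ \xrightarrow{L\to\infty}\ (1-2\epsilon)\,\frac{r-1}{r+1}\,(\Delta-\kappa\delta).$$

This can be made arbitrarily close to $\Delta$, which proves achievability.

## V. Numerical Examples

Throughout this section $\bar P=P$.

### A. Scalar Gaussian example

Let $g=1$, $P=10$ and $g_{\mathrm e}\ge4$, so that the second term of (11) is active.

| $R$ (nats) | $0$ | $0.6$ | $1.0$ | $\frac12\log11\approx1.20$ |
|---|---|---|---|---|
| $\Delta(R)$ | $20$ | $18.03$ | $14.49$ | $7.95$ |

At capacity, the divergence between the warning and unshaped i.i.d. Gaussian data is only $D(\mathcal N(\sqrt{10},1)\|\mathcal N(0,11))\approx1.20$. Replacing the rare pieces that violate (12) or (13) raises the exponent to $7.95$ with no asymptotic loss of rate.

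### B. Orthogonal beams

This is a real-valued analogue of the beamforming example in [1]. Let $\mathcal S=\{1\}$, $\tilde H_0=\tilde H_1=[1\ \ 0]$, $H_0=0$ and $H_1=[0\ \ \sqrt{g_{\mathrm e}}]$. Let $p$ be the warning power sent toward the receiver. Arguing as in Cor. 1, with $k=e^{2R}-1$,

$$\Delta(R)=\max_{0\le p\le P}\min\Big\{\frac{g_{\mathrm e}(P-p)}2,\ \frac{P+p}2+\sqrt{p(P-k)}-\psi(k)\Big\}.$$

For $P=10$ and $0<g_{\mathrm e}\le0.59$, the choice $p=0$ attains the full echo speed $g_{\mathrm e}P/2$ at every rate up to capacity. The transmitter turns its whole beam toward the target, and the disappearance of the data warns the receiver.

### C. The cost of an unknown post-change state

Let $R=0$, $0<\varepsilon<1$, and

$$\tilde H_0=\tilde H_1=[1\ \ 0],\quad \tilde H_2=[1\ \ 2],\quad H_0=0,\quad H_1=2I,\quad H_2=\varepsilon I.$$

If only state $1$ is possible, $A_1=-U=(\sqrt P,0)$ achieves speed $2P$. If only state $2$ is possible, $A_2=(0,\sqrt P)$ and $U=0$ achieve speed $2P$.

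Suppose both are possible, and let $\sigma^2P$ be the power in the first coordinate of $A_2$. The constraints $F_{2,2}$ and $F_{1,2}$ give

$$\Delta\le\frac{\varepsilon^2P}2+P\max_{0\le\sigma\le1}\min\Big\{2(1-\sigma^2),\frac{(1+\sigma)^2}2\Big\}=\frac{\varepsilon^2P}2+\frac{32P}{25}.$$

The design $A_1=-U=(\sqrt P,0)$, $A_2=\sqrt P(-3/5,4/5)$ achieves $32P/25$. Thus the optimal speed tends to $1.28P$ as $\varepsilon\to0$, although each state alone permits $2P$. By contrast, in controlled sensing with a local detector, finite uncertainty about the post-change state has no first-order cost [5].

## VI. Discussion

We have determined the first-order tradeoff between data rate and the delay of an alarm at the receiver, for the monostatic MIMO Gaussian model under Assumption 1 and the power constraints (2). The echo lets the transmitter confine its warnings to a vanishing fraction of the block, so they consume no rate. A tradeoff remains because the data must stay distinguishable from a warning at all other times.

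Thm. 1 concerns one delay target for all states. Separate targets for each state, general finite-alphabet channels and second-order terms are not covered.

## Appendix A: Proof of the Converse of Theorem 1

We use three lemmas, proved in Apps. B and C.

**Lemma 4.** *Let $\mathbf V$ be a bounded random matrix with $\tau$ columns, and let $\mathbf Z$ be an independent standard normal matrix. There are numbers $k_\ell\ge0$, one per row, such that*

$$\tau k_\ell\le\mathbb E\big\|[\mathbf V-\mathbb E\mathbf V]_\ell\big\|^2,\qquad I(\mathbf V;\mathbf V+\mathbf Z)\le\frac\tau2\sum_\ell\log(1+k_\ell), \tag{17}$$

*and, for every $\mathbf b$,*

$$D(\Phi_{\mathbf b}\|P_{\mathbf V+\mathbf Z})\le\frac12\mathbb E\|\mathbf V-\mathbf b\|^2-\tau\sum_\ell\psi(k_\ell). \tag{18}$$

**Lemma 5.** *In the same setting, if $\|\mathbf V-\mathbf b\|\le\varrho$ almost surely and $\Phi_{\mathbf b}(\mathcal A)\ge\gamma>0$, then*

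$$P_{\mathbf V+\mathbf Z}(\mathcal A)\ge\frac\gamma2\exp\Big\{-D(\Phi_{\mathbf b}\|P_{\mathbf V+\mathbf Z})-\varrho\sqrt{2/\gamma}\Big\}.$$

**Lemma 6.** *The set $\mathcal K$ of $(R,\Delta,P,\bar P)\in\mathbb R^4$ for which some design satisfies (8)–(10) is closed and convex.*

The region in Thm. 1 is closed by Lem. 6, so it suffices to consider an achievable pair $(R,\Delta)$. The input sequence is independent of the receiver noise. Fano's inequality with $\nu=1$ and $\nu=\infty$ therefore gives $R\le C_s$ for all $s\in\mathcal S_0$. If $\Delta=0$, water-filling with $U=A_s=0$ completes the proof.

Assume $\Delta>0$. Fix $\delta\in(0,1/2)$ and put

$$\lambda=|\log\alpha|,\qquad \tau=\lceil(1+\delta)^2\lambda/\Delta\rceil,\qquad \gamma=\frac{\delta}{2(1+\delta)}.$$

For small $\alpha$ and then large $n$, we have $\mathsf{WADD}\le\tau/(1+\delta)$, and any $\tau$ consecutive inputs have energy at most $\tau(\bar P+\delta)$. The constants in $O(\cdot)$ below depend only on the channel, $\bar P$, $\Delta$ and $\delta$.

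**Step 1: Windows and histories.** Split the block into $\lfloor n/\tau\rfloor$ windows of length $\tau$ and a remainder. Choose a window uniformly and let $\nu$ be its first instant. Call $h=(\nu,\tilde Y^{\nu-1})$ its history. Let $\mathbf X$ and $\tilde{\mathbf Y}$ be its input and output, and let $\mathcal A=\mathcal A(h)$ be the set of outputs that cause an alarm within it.

Under $\mathbb P_\infty$ conditioned on the value of $h$, define

$$q(h)=\mathbb P_\infty(\tilde{\mathbf Y}\in\mathcal A\mid h),\qquad p(h)=\tfrac1\tau\mathbb E_\infty[\|\mathbf X\|^2\mid h],\qquad \iota(h)=\tfrac1\tau I(\mathbf X;\tilde{\mathbf Y}\mid h).$$

The functions $p$ and $\iota$ are $O(1)$. The receiver noise in the window is independent of $(M,\mathbf X,h)$, so $I(M;\tilde{\mathbf Y}\mid h)\le\tau\iota(h)$. By (3), (2), Fano's inequality and the chain rule, for large $n$,

$$\mathbb Eq\le3\alpha\tau,\qquad \mathbb Ep\le P+\delta/2,\qquad \mathbb E\iota\ge R-\delta/2. \tag{19}$$

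Call $h$ *good* if $q(h)\le\alpha\tau^2$. This has probability at least $1-3/\tau$. Steps 2–4 show that, for small $\alpha$ and almost every good $h$,

$$\big(\iota(h),\ (1-2\delta)\lambda/\tau,\ p(h),\ \bar P+\delta\big)\in\mathcal K. \tag{20}$$

**Step 2: Inputs that trigger the alarm.** Fix a good $h$. For $s\in\mathcal S$, let $\mu_s$ be the law of $\mathbf X$ under $\mathbb P_\nu^{(s)}(\cdot\mid h)$. By (4) and Markov's inequality,

$$\int\Phi_{\tilde H_s\mathbf x}(\mathcal A)\,\mu_s(d\mathbf x)\ge1-\frac1{1+\delta}=2\gamma.$$

Consequently, the set

$$\mathcal G_s=\big\{\mathbf x:\ \Phi_{\tilde H_s\mathbf x}(\mathcal A)\ge\gamma,\ \|\mathbf x\|^2\le\tau(\bar P+\delta)\big\}$$

has $\mu_s(\mathcal G_s)\ge\gamma$.

**Step 3: Choosing all warnings together.** We claim that there are $\mathbf a_s\in\mathcal G_s$, $s\in\mathcal S$, with

$$\tfrac12\|G_t\mathbf a_t\|^2+\tfrac12\|\tilde H_s\mathbf a_s-\tilde H_0\mathbf a_t\|^2>(1-2\delta)\lambda\qquad\text{for all }s,t. \tag{21}$$

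Fix $t$. Let $f$ be either the map $f(\mathbf x)=\tilde H_t\mathbf x$, or a constant map $f\equiv\tilde H_s\mathbf a$ with $\mathbf a\in\mathcal G_s$. Define a law $\mathbb Q$ as follows.

1. Draw $(M,Y^{\nu-1})$ from its conditional law given $h$.
2. Run the encoder through the window with echo matrix $H_t$.
3. Set $\tilde{\mathbf Y}=f(\mathbf X)+\tilde{\mathbf Z}$.

The encoder does not observe $\tilde{\mathbf Y}$, so $\mathbf X\sim\mu_t$ under $\mathbb Q$. Put

$$\Gamma(\mathbf x)=\tfrac12\|G_t\mathbf x\|^2+\tfrac12\|f(\mathbf x)-\tilde H_0\mathbf x\|^2.$$

With $\mathbf Z$ and $\tilde{\mathbf Z}$ denoting the noises in the window under $\mathbb Q$,

$$\log\frac{d\mathbb Q}{d\mathbb P_\infty(\cdot\mid h)}=\Gamma(\mathbf X)+\langle G_t\mathbf X,\mathbf Z\rangle+\langle f(\mathbf X)-\tilde H_0\mathbf X,\tilde{\mathbf Z}\rangle.$$

The first inner product is a martingale sum, because $X_i$ is determined before $Z_i$. In the second, $\tilde{\mathbf Z}$ is independent of $\mathbf X$. Both have second moment $O(\tau)$, so their sum exceeds $\delta\lambda$ with probability $O(1/\lambda)$. A change of measure on the complementary event gives

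$$\begin{aligned}\int_{\{\Gamma\le(1-2\delta)\lambda\}}\Phi_{f(\mathbf x)}(\mathcal A)\,\mu_t(d\mathbf x)&=\mathbb Q\big(\tilde{\mathbf Y}\in\mathcal A,\ \Gamma(\mathbf X)\le(1-2\delta)\lambda\big)\\&\le e^{(1-\delta)\lambda}q(h)+O(1/\lambda)\le\zeta,\end{aligned}$$

where $\zeta=\alpha^\delta\tau^2+O(1/\lambda)$. This tends to zero with $\alpha$, uniformly in $h$, $t$ and $f$.

For either kind of $f$, we have $\Phi_{f(\mathbf x)}(\mathcal A)\ge\gamma$ on $\mathcal G_t$. Therefore

$$\mu_t\big(\Gamma\le(1-2\delta)\lambda\ \big|\ \mathcal G_t\big)\le\zeta/\gamma^2. \tag{22}$$

Now draw the $\mathbf a_s$ independently from the laws $\mu_s(\cdot\mid\mathcal G_s)$. For $s=t$, apply (22) with $f(\mathbf x)=\tilde H_t\mathbf x$. For $s\ne t$, condition on $\mathbf a_s$ and apply it with $f\equiv\tilde H_s\mathbf a_s$. Some inequality in (21) fails with probability at most $|\mathcal S|^2\zeta/\gamma^2$, which is less than one for small $\alpha$. This proves the claim.

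**Step 4: Constructing a design.** Let $\mathbf X$ now have its law under $\mathbb P_\infty(\cdot\mid h)$, and set $\mathbf V=\tilde H_0\mathbf X$. Then $q(h)=P_{\mathbf V+\mathbf Z}(\mathcal A)$. Take the $k_\ell$ of Lem. 4, which vanish for $\ell>\rho$ by (17).

Apply Lem. 5 with $\mathbf b=\tilde H_s\mathbf a_s$ and $\varrho=O(\sqrt\tau)$, and then use (18) and $q(h)\le\alpha\tau^2$. For small $\alpha$ and every $s$,

$$\tfrac12\mathbb E\|\tilde H_s\mathbf a_s-\tilde H_0\mathbf X\|^2-\tau\sum_\ell\psi(k_\ell)\ge\lambda-O(\sqrt\lambda)\ge(1-2\delta)\lambda. \tag{23}$$

For $\ell\le\rho$, let $v_\ell=\frac1\tau\mathbb E\|[\mathbf X-\mathbb E\mathbf X]_\ell\|^2$. By (17), $v_\ell\ge k_\ell/g_\ell$.

Choose one column index uniformly from $[1:\tau]$. Let $A_s$ be that column of $\mathbf a_s$. Let $U$ be that column of $\mathbb E\mathbf X$ plus an independent zero-mean vector, whose $\ell$-th coordinate has variance $v_\ell-k_\ell/g_\ell$ for $\ell\le\rho$ and is zero otherwise. Then

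$$\mathbb E\|A_s\|^2\le\bar P+\delta,\qquad \mathbb E\|U\|^2+\sum_{\ell\le\rho}\frac{k_\ell}{g_\ell}\le p(h),$$

$$\mathbb E\|\tilde H_sA_s-\tilde H_0U\|^2+\sum_{\ell\le\rho} k_\ell=\frac1\tau\mathbb E\|\tilde H_s\mathbf a_s-\tilde H_0\mathbf X\|^2.$$

By (23) and (21), every $E_s$ and $F_{s,t}$ of this design is at least $(1-2\delta)\lambda/\tau$. By (17), $\iota(h)\le\frac12\sum_\ell\log(1+k_\ell)$. This proves (20).

**Step 5: Averaging.** By Lem. 6, the conditional mean of the vector in (20), given that $h$ is good, lies in $\mathcal K$. Since $p$ and $\iota$ are bounded, this conditioning changes their means by $O(1/\tau)$. Lowering the rate or raising the power preserves membership in $\mathcal K$. Hence (19) gives, for small $\alpha$,

$$\big(R-\delta,\ (1-2\delta)\lambda/\tau,\ P+\delta,\ \bar P+\delta\big)\in\mathcal K.$$

Let $\alpha\to0$ and then $\delta\to0$. Since $\mathcal K$ is closed, $(R,\Delta,P,\bar P)\in\mathcal K$. ∎

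## Appendix B: Proof of Lemma 4

We construct a standard normal matrix $\mathbf Z'$ that is strongly correlated with $\mathbf V$ but carries little information about it.

Write $V_\ell=[\mathbf V]_\ell$. Let $O_\ell(t)=tV_\ell+B_\ell(t)$ for $t\in[0,1]$, where the $B_\ell$ are standard Brownian motions in $\mathbb R^\tau$, independent of each other and of $\mathbf V$. The endpoint of such a path is a sufficient statistic for $V_\ell$.

Define $k_\ell$ and $t_\ell$ recursively. Let $\mathcal F_\ell$ be generated by the paths of $O_j$ on $[0,t_j]$ for $j<\ell$, and set

$$\frac\tau2\log(1+k_\ell)=I\big(V_\ell;O_\ell(1)\mid\mathcal F_\ell\big),\qquad t_\ell=\frac1{c(k_\ell)}\le1. \tag{24}$$

The Gaussian maximum entropy bound gives the first part of (17). For the second part, the chain rule gives

$$I(\mathbf V;\mathbf V+\mathbf Z)=\sum_\ell I\big(V_\ell;O_\ell(1)\mid O_j(t),\ j<\ell,\ t\le1\big).$$

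Each term is a conditional differential entropy of $O_\ell(1)$ minus the entropy of $B_\ell(1)$. It can only increase when the conditioning is reduced to $\mathcal F_\ell$. This proves (17).

**The coupling.** Fix $\ell$, and abbreviate $k=k_\ell$ and $c=c(k)$. Let

$$\hat V(t)=\mathbb E\big[V_\ell\mid\mathcal F_\ell,\ O_\ell(t'),\ t'\le t\big],\qquad m_\ell(t)=\tfrac1\tau\mathbb E\|V_\ell-\hat V(t)\|^2.$$

We use two classical facts, applied conditionally on $\mathcal F_\ell$.

- Duncan's theorem [19] states that $I(V_\ell;O_\ell(t)\mid\mathcal F_\ell)=\frac\tau2\int_0^tm_\ell$.
- The innovations theorem [20] states that $W(t)=O_\ell(t)-\int_0^t\hat V$ is a standard Brownian motion. As this holds conditionally, $W$ is independent of $\mathcal F_\ell$.

Let $u_\ell(t)=c/(1+kt)$. By (5), $1+kt_\ell=c$, so $u_\ell(t_\ell)=1$ and $\int_0^{t_\ell}u_\ell^2=1$. Define

$$Z'_\ell=\int_0^{t_\ell}u_\ell(t)\,dW(t).$$

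This vector is standard normal, independent of $\mathcal F_\ell$, and measurable with respect to $\mathcal F_{\ell+1}$. The matrix $\mathbf Z'$ with rows $Z'_\ell$ is therefore standard normal.

Since $dW=(V_\ell-\hat V)\,dt+dB_\ell$, the orthogonality principle gives $\mathbb E\langle Z'_\ell,V_\ell\rangle=\tau\int_0^{t_\ell}u_\ell m_\ell$. Data processing, the chain rule and Duncan's theorem give $I(\mathbf V;\mathbf Z')\le\frac\tau2\sum_\ell\int_0^{t_\ell}m_\ell$. Thus

$$\mathbb E\langle\mathbf Z',\mathbf V\rangle-I(\mathbf V;\mathbf Z')\ge\tau\sum_\ell\int_0^1\omega_\ell m_\ell,\qquad \omega_\ell=\big(u_\ell-\tfrac12\big)\mathbf 1_{[0,t_\ell]}. \tag{25}$$

Each $\omega_\ell$ is nonincreasing on $[0,1]$.

**Comparison with a Gaussian input.** Let $m^*(t)=k/(1+kt)$. By (24) and Duncan's theorem, $\int_0^1(m_\ell-m^*)=0$.

For $t>t'$, correct $\hat V(t')$ by the best constant multiple of $O_\ell(t)-O_\ell(t')-(t-t')\hat V(t')$. The error of this estimator gives

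$$m_\ell(t)\le\frac{m_\ell(t')}{1+(t-t')m_\ell(t')}.$$

The right side increases with $m_\ell(t')$, and $m^*$ satisfies the same relation with equality. Hence, once $m_\ell\le m^*$, this remains true at all later times.

There is thus $t^*\in[0,1]$ such that $m_\ell-m^*$ is nonnegative before $t^*$ and nonpositive after it. The product $(\omega_\ell-\omega_\ell(t^*))(m_\ell-m^*)$ is then nonnegative. Integrating it yields

$$\int_0^1\omega_\ell m_\ell\ge\int_0^1\omega_\ell m^*=c-1-\tfrac12\log c=\psi(k_\ell). \tag{26}$$

**The divergence bound.** We have

$$D(\Phi_{\mathbf b}\|P_{\mathbf V+\mathbf Z})=-\mathbb E\log\int e^{\langle\mathbf Z',\mathbf v-\mathbf b\rangle-\frac12\|\mathbf v-\mathbf b\|^2}P_{\mathbf V}(d\mathbf v).$$

Apply the variational inequality $\log\int e^f\,dP_{\mathbf V}\ge\int f\,d\pi-D(\pi\|P_{\mathbf V})$, taking $\pi$ to be the conditional law of $\mathbf V$ given $\mathbf Z'$. Since $\mathbb E\mathbf Z'=0$, we obtain

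$$D(\Phi_{\mathbf b}\|P_{\mathbf V+\mathbf Z})\le\tfrac12\mathbb E\|\mathbf V-\mathbf b\|^2-\mathbb E\langle\mathbf Z',\mathbf V\rangle+I(\mathbf V;\mathbf Z').$$

Now (25) and (26) give (18). ∎

## Appendix C: Proofs of Lemmas 5 and 6

*Proof of Lem. 5:* Let $f=\log(d\Phi_{\mathbf b}/dP_{\mathbf V+\mathbf Z})$. Its mean under $\Phi_{\mathbf b}$ is the divergence $D$ in the statement. Its gradient is $\mathbf b-\mathbb E[\mathbf V\mid\mathbf V+\mathbf Z=\mathbf y]$, which has norm at most $\varrho$.

The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ [22] and Chebyshev's inequality give

$$\Phi_{\mathbf b}\big(f>D+\varrho\sqrt{2/\gamma}\big)\le\gamma/2.$$

The part of $\mathcal A$ outside this event has $\Phi_{\mathbf b}$-measure at least $\gamma/2$. Integrating $e^{-f}$ over that part proves the lemma. ∎

*Proof of Lem. 6:* Along a convergent sequence in $\mathcal K$, the second-moment matrices and the $k_\ell$ are bounded by (8). Passing to a convergent subsequence proves that $\mathcal K$ is closed.

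For convexity, first note that $x\mapsto\psi(e^x-1)$ is convex on $[0,\infty)$. Indeed, by (5) its derivative is $(1+k)/(2c)=(c-1+1/c)/2$, which increases for $c\ge1$.

Take two designs and a pair of convex weights. Mix the two laws of $(U,(A_s))$ with these weights. Let $\bar k_\ell$ be the weighted mean of the two data powers in mode $\ell$. Define the new $k_\ell$ so that $\log(1+k_\ell)$ is the weighted mean of the two corresponding logarithms. Then $k_\ell\le\bar k_\ell$, and $\psi(k_\ell)$ is at most the weighted mean of the two values of $\psi$.

Add to $U$ an independent zero-mean vector with variance $(\bar k_\ell-k_\ell)/g_\ell$ in each coordinate $\ell\le\rho$. For the resulting design, the powers in (8), the rate in (9) and each $F_{s,t}$ equal their weighted means. Each $E_s$ is at least its weighted mean. ∎

## References

[1] S. H. Lim and D. Seo, "On the fundamental tradeoff of joint communication and QCD: The monostatic case," arXiv:2512.08332.

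[2] D. Seo and S. H. Lim, "On the fundamental tradeoff of joint communication and quickest change detection with state-independent data channels," arXiv:2401.12499.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, "Quickest change detection with controlled sensing," arXiv:2310.17223.

[6] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[7] M.-C. Chang, S.-Y. Wang, T. Erdoğan, and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963.

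[8] T. Jiao, K. Wan, Z. Wei, Y. Geng, Y. Li, Z. Yang, and G. Caire, "Information-theoretic limits of bistatic integrated sensing and communication," arXiv:2306.06648.

[9] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information theoretic perspective," arXiv:0803.2570.

[10] B. Nazer, Y. Shkel, and S. C. Draper, "The AWGN red alert problem," arXiv:1102.4411.

[11] D. Wang, V. Chandar, S.-Y. Chung, and G. Wornell, "Error exponents in asynchronous communication," in *Proc. IEEE ISIT*, 2011.

[12] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing based on unequal-error protection codes," arXiv:1806.05533.

[13] Y. H. Ling and J. Scarlett, "Optimal rates of teaching and learning under uncertainty," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[14] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," arXiv:1211.3729.

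[15] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186.

[16] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249.

[17] "Integrated minimum mean-square error and entropic optimal transport," arXiv:2612.49174.

[18] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[20] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.

[21] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

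[23] R. Eldan, D. Mikulincer, and A. Zhai, "The CLT in high dimensions: Quantitative bounds via martingale embedding," *Ann. Probab.*, vol. 48, 2020.
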